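# Generalization error of spectral algorithms on high-dimensional lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velikanov, Panov and Yarotsky analyzed spectral algorithms in two models: a lattice on the circle, and a Wishart model representing high-dimensional data. We ask what becomes of the lattice model when the dimension grows and the power-law spectrum stays fixed. For random lattices it converges to a third solvable model, in which aliased frequencies form a Poisson process. We (i) find the loss functional and the optimal algorithm of this model, (ii) prove that with the best kernel no lattice improves on it, for any decreasing isotropic spectrum, and (iii) show that the error constant of the best lattice stays bounded in the dimension exactly when the target exponent satisfies $\kappa<1$, and grows exponentially when $\kappa>1$. Independent uniform inputs, in contrast, attain the Wishart constant. Hence, for every $\kappa>0$, random inputs outperform all lattices in sufficiently high dimension.

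## 1 Introduction

Consider noiseless kernel regression with eigenvalues $\lambda_l\sim l^{-\nu}$ and target coefficients $c_l^2\sim l^{-\kappa-1}$. Below saturation, the error from $N$ observations typically behaves as $\frac12CN^{-\kappa}$, with a constant $C$ that depends on the arrangement of the inputs. Velikanov et al. (2024) studied this dependence in the *Circle model*, with equispaced inputs, and in the *Wishart model*, with Gaussian features. Write $\beta=\kappa+1$. For interpolation with the matched kernel $\nu=\beta$, the Wishart learning curve (Bordelon et al., 2020) gives

$$C_W=\Big(\frac{\pi/\beta}{\sin(\pi/\beta)}\Big)^{\beta}.\tag{1}$$

The two models are meant to represent low and high dimension. But the Circle model can be defined in any dimension $d$ without changing its spectrum. *Does it turn into the Wishart model as $d\to\infty$, at least for a well-chosen lattice?*

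Spigler et al. (2020) computed the error exponent on cubic lattices and observed the same exponent for random inputs. Künsch et al. (2005) reduced the choice of the best lattice to sphere packing, in fixed dimension, for very rough and very smooth fields. Agrell and Csébfalvi (2017) gave a lower bound for all lattices when the spectrum is flat. For mixed smoothness, rank-1 lattices lose in the exponent itself (Byrenheid et al., 2017); for isotropic spectra the question concerns the constant. Poisson statistics of *random* lattices go back to Rogers (1956); see Klartag (2026). We know of no earlier determination of the high-dimensional constant for the *best* lattice.

*Our contribution* has three parts, summarized in Table 1.

**A third model.** Random lattices converge to a Poisson model whose optimal algorithm is explicit in terms of a stable law. Its overlearning transition is again at $\kappa=\nu-1$.

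**A sharp bound for all lattices.** With the best kernel, the Poisson model is optimal among lattices for every decreasing isotropic spectrum and every noise level. For power laws this gives the constant

$$C_P=\frac{\Gamma(1-\kappa)}{\kappa+1}\,\Gamma\Big(\frac{\kappa}{\kappa+1}\Big)^{\kappa+1},\qquad 0<\kappa<1,\tag{2}$$

and a new transition at $\kappa=1$.

**Comparison with random inputs.** Independent inputs attain $C_W$, and $C_P/C_W\ge1/(1-\kappa^2)$.

| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| Best lattice | $C_P$ | diverges | diverges at least exponentially |
| Independent inputs | $C_W$ | $C_W$ | $C_W$ |

*Table 1: The noiseless constant $C$ as $d\to\infty$, for the best kernel and algorithm.*

## 2 Setting

**Generalization error.** Inputs lie on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. With $e_l(x)=e^{2\pi i\langle l,x\rangle}$, the kernel is $\sum_l\lambda_le_l(x-x')$ and the target is $f^*=\sum_lc_le_l$. The spectral algorithm with profile $h$ predicts $\widehat f(x)=\mathbf k(x)^T\mathbf K^{-1}h(\mathbf K/N)\mathbf y$, and its loss is $L[h]=\frac12\mathbb E\|\widehat f-f^*\|^2$. The noise variance $\sigma^2$ is zero unless stated otherwise.

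**Population spectrum.** Let $\omega_d$ be the volume of the unit ball. For $\nu>1$ and $\kappa>0$, set

$$\lambda_l=(1+\omega_d|l|^d)^{-\nu},\qquad|c_l|^2=(1+\omega_d|l|^d)^{-\beta}.\tag{3}$$

In every dimension the $j$-th eigenvalue is asymptotic to $j^{-\nu}$. We call $t_l=(1+\omega_d|l|^d)/N$ the *rank* of the frequency $l$.

**Data models.** A *lattice design* is $u+G$, where $G\subset\mathbb T^d$ is any subgroup of order $N$ and $u$ is uniform. For $d=1$ this is the Circle model. The *random lattice* has $N$ prime and $G=\{jq/N\}_{j=1}^N$, with $q$ a uniform nonzero vector modulo $N$; its loss is also averaged over $q$.

**Limits.** We let $N\to\infty$ first and then $d\to\infty$. Thus $a_{d,N}\to a$ means $\lim_d\limsup_N|a_{d,N}-a|=0$. Equivalently, convergence holds whenever $N$ grows sufficiently fast with $d$.

## 3 The loss functional on a lattice

The dual lattice $G^\perp=\{l:e_l|_G=1\}$ has index $N$ in $\mathbb Z^d$. Frequencies in the same coset of $G^\perp$ are *aliases*: the data cannot distinguish them. Choose a coset uniformly, list its ranks as $(t_j)$, and put $Z_a=\sum_jt_j^{-a}$.

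Let $L^*(G)$ be the smallest loss over all translation-invariant kernels and all profiles. For a nonnegative summable sequence $w$, define

$$\mathcal E(w)=S-\frac{Q}{S+\sigma^2},\qquad S=\sum_jw_j,\quad Q=\sum_jw_j^2,\qquad \mathcal E(0)=0.$$

**Proposition 1.** *(a) Under (3), write $h(\lambda)=H(N^\nu\lambda)$. Then*

$$2N^\kappa L[h]=\mathbb E\Big[Z_\beta-2H(Z_\nu)\frac{Z_{\nu+\beta}}{Z_\nu}+H(Z_\nu)^2\frac{Z_\beta Z_{2\nu}}{Z_\nu^2}\Big].\tag{4}$$

*(b) If $|c_l|^2=g(t_l)/N$ and $\sigma^2\ge0$, then $2L^*(G)=\mathbb E\,\mathcal E\big((g(t_j))_j\big)$.*

*Proof.* The empirical eigenvalue of the coset of $l$ is $\widehat\lambda=\sum_{l'\in l+G^\perp}\lambda_{l'}$. With $a_l=h(\widehat\lambda)\lambda_l/\widehat\lambda$, the predicted coefficient is

$$\widehat c_l=a_l\Big(\sum_{l'\in l+G^\perp}c_{l'}e_{l'-l}(u)+\text{noise of variance }\sigma^2/N\Big).$$

Averaging over $u$ and the noise gives

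$$\mathbb E|\widehat c_l-c_l|^2=(1-2a_l)|c_l|^2+a_l^2\Big(\sum_{l'\in l+G^\perp}|c_{l'}|^2+\frac{\sigma^2}N\Big).$$

Summation gives (a). Minimizing over each $a_l$ gives (b), and the minimum is attained by ridge regression with $\lambda_l=|c_l|^2$. ∎

These formulas are essentially those of Velikanov et al. (2024) and Künsch et al. (2005). The loss $L^*(G)$ is also the Bayes risk for a Gaussian target with variances $|c_l|^2$. For that target, our lower bounds apply to all estimators, including nonlinear ones.

## 4 Explicit form in infinite dimension

The *Poisson model* replaces $(t_j)$ by a unit-rate Poisson process on $(0,\infty)$. Let $C[H]$ be the resulting value of (4). The rescaled empirical eigenvalue $Z=Z_\nu$ is then a positive stable variable:

$$\mathbb Ee^{-uZ}=\exp\big(-\Gamma(1-1/\nu)u^{1/\nu}\big).$$

**Theorem 1.** *Let $0<\kappa<1$ and $\nu>1$. Let $H$ be bounded and continuous, with $|1-H(y)|^2=O(y^{-1/\nu})$. For the random lattice, $2N^\kappa L[h]\to C[H]<\infty$.*

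*The minimizer $H^*$ of $C[H]$ belongs to this class. With $\theta=\kappa/\nu$, it is given by*

$$\frac1{H^*(y)}=1-\frac{\kappa+1-\nu}{\kappa}\cdot\frac{\mathbb E\big[Z(y-Z)_+^\theta\big]}{y\,\mathbb E(y-Z)_+^\theta},\tag{5}$$

*and*

$$C[H]=C[H^*]+\int_0^\infty\big(H(y)-H^*(y)\big)^2\,\frac{\mathbb E(y-Z)_+^\theta}{\nu yH^*(y)}\,dy.\tag{6}$$

The proof is in Appendix C. The last fraction in (5) lies in $(0,1)$. So the optimal algorithm underlearns ($H^*<1$) for $\kappa<\nu-1$, interpolates at $\kappa=\nu-1$, and overlearns for $\kappa>\nu-1$. The transition found on the circle survives in this model.

The restriction $\kappa<1$ has a simple interpretation. A frequency of small rank $t$ has an alias of smaller rank with probability about $t$. Such a collision costs about $t^{-\kappa-1}$, and $\int_0^1t^{-\kappa}dt$ is finite only for $\kappa<1$. One might hope to avoid these collisions by choosing the lattice carefully. The next section shows that this is impossible.

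## 5 Results for arbitrary lattices

### 5.1 General spectra

**Theorem 2.** *Let $g\ge0$ be nonincreasing on $(0,\infty)$ with $\int\min(1,g)<\infty$. Let $|c_l|^2=g(t_l)/N$ and $\sigma^2\ge0$, and put $\psi(u)=\int_0^\infty(1-e^{-ug(t)})\,dt$. Then*

$$\liminf_{d\to\infty}\ \liminf_{N\to\infty}\ \min_{|G|=N}2L^*(G)\ \ge\ \int_0^\infty|\psi''(u)|\big(1-e^{-\sigma^2u-\psi(u)}\big)\,du.\tag{7}$$

*The right side is the value in the Poisson model. For bounded $g$, the random lattice attains it.*

The proof (Appendices A–C) rests on a geometric fact. On the circle, the two leading aliases point in opposite directions, so one weakens when the other strengthens. In high dimension, on any lattice, the relevant aliases almost never make a substantially obtuse angle. The compensation available on the circle therefore disappears.

For a flat spectrum and $\sigma=0$, the loss depends only on the fraction of space covered by balls around lattice points. In that case (7) is the lattice form of the partial covering problem of Erdős, Few and Rogers (1964); see Hoehner and Kur (2025). A general spectrum also requires control of how the weight is shared among aliases, which is supplied by inequality (12).

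### 5.2 Power-law spectra

Under (3), define the constant of the best lattice by

$$C_d=\liminf_{N\to\infty}\ \min_{|G|=N}2N^\kappa L^*(G).$$

**Theorem 3.** *If $\kappa<1$, then $C_d\to C_P$. If $\kappa\ge1$, then $C_d\to\infty$. If $\kappa>1$, then for every $d$,*

$$C_d\ \ge\ \frac{b_\kappa^{\,d/2}}{4\,(2e(d+1))^{\kappa}},\qquad b_\kappa=\kappa^\kappa\Big(\frac2{\kappa+1}\Big)^{\kappa+1}>1.\tag{8}$$

See Appendix D. The saturation point $\kappa=2\nu$ of the Circle model can be moved by choosing a smoother kernel. The transition at $\kappa=1$ cannot, since $C_d$ is already optimized over kernels.

### 5.3 Independent inputs

Let $L^{\rm iid}$ be the loss of interpolation with $\nu=\beta$ from $N$ independent uniform inputs.

**Theorem 4.** *For every $\kappa>0$, $2N^\kappa L^{\rm iid}\to C_W$. Moreover, in each fixed dimension, $\limsup_N2N^\kappa L^{\rm iid}\le\beta^\kappa C_W$.*

See Appendix E. The two constants can now be compared.

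**Corollary.** *For every $\kappa>0$ there is $d_0$ such that, for $d\ge d_0$ and all sufficiently large $N$, we have $L^{\rm iid}<L^*(G)$ for every lattice of size $N$.*

*Proof.* For $\kappa\ge1$ this follows directly from Theorems 3 and 4. For $\kappa<1$, the reflection formula gives

$$\frac{C_P}{C_W}=\frac1{1-\kappa^2}\cdot\frac{\Gamma(2-\kappa)}{\Gamma(2-\kappa/\beta)^\beta}\ge\frac1{1-\kappa^2},$$

where the inequality follows from log-convexity of $\Gamma$ and $\Gamma(2)=1$. ∎

For example, $\kappa=1/2$ gives $C_W\approx3.76$ and $C_P\approx5.18$.

## 6 Discussion

High dimension alone does not produce the Wishart model. With the same kernel and target, independent inputs lead to the Wishart constant, while the best lattices lead to the strictly larger Poisson constant.

Our limits keep the spectrum fixed, so the smoothness of the target is proportional to $d$, and $N$ is very large compared with $d$. We prove optimality of random lattices when the kernel is also optimized, and leave it open for a prescribed kernel with $\nu\ne\beta$. It is also open whether some non-lattice design improves on $C_W$ as $d\to\infty$.

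## Appendix A. Geometry of aliases

Let $\mathcal L\subset\mathbb R^d$ be a lattice of covolume $\omega_d$, and let $x$ be uniform modulo $\mathcal L$. Enumerate $x+\mathcal L$ as $(v_j)$ and put $z_j=\frac d2(|v_j|^2-1)$. As functions of $x$, these satisfy $\nabla z_j=d\,v_j$ and $\Delta z_j=d^2$. Unfolding the sum over the lattice gives

$$\mathbb E\sum_j\phi(z_j)=\int_0^\infty\phi(\zeta_d(t))\,dt,\qquad\zeta_d(t)=\tfrac d2(t^{2/d}-1)\ \downarrow\ \log t.\tag{9}$$

In Appendices A and B, constants $K$ are independent of $d$ and $\mathcal L$, and all $o(1)$ terms are uniform in $\mathcal L$.

Call a function $w$ on $\mathbb R$ *regular* if it is $C^1$, nonincreasing, bounded above and below by positive multiples of $\min(1,e^{-2z})$, and satisfies $|w'|\le Kw$.

### A.1 Removing the discretization

**Lemma 1.** *Let $\Phi$ be a symmetric function of nonnegative sequences that is $K$-Lipschitz in $\ell^1$. Let $g,\tilde g$ be bounded, nonincreasing and integrable. Put $\mathcal L=(\omega_d/N)^{1/d}G^\perp$. For fixed $d$,*

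$$\limsup_N\max_{|G|=N}\big|\mathbb E\Phi\big((g(t_j))_j\big)-\mathbb E\Phi\big((\tilde g(|v_j|^d))_j\big)\big|\le K\int|g-\tilde g|.$$

*Proof.* Take $x=(\omega_d/N)^{1/d}(k+U)$, with $k$ uniform modulo $G^\perp$ and $U$ uniform in the unit cube. Then $x$ is uniform modulo $\mathcal L$. The difference is at most

$$\frac KN\sum_{l\in\mathbb Z^d}\mathbb E\big|g(t_l)-\tilde g(\omega_d|l+U|^d/N)\big|.$$

This Riemann sum does not depend on $G$ and converges to the stated bound. ∎

Every such $g$ is an $L^1$ limit of functions $w\circ\log$ with $w$ regular, and $w\circ\zeta_d\to w\circ\log$ in $L^1$. The Poisson expectation of $\Phi$ is also $K$-Lipschitz in $g\in L^1$. To compare a lattice with the Poisson model, it therefore suffices to treat the sequences $(w(z_j))$ with $w$ regular.

### A.2 Obtuse pairs are rare

The next lemma plays the role of Talagrand's positivity principle for spin glass overlaps (Talagrand, 2003). Fix $\delta\in(0,1/2)$ and $1<a<1/(1-\delta)$. Call a pair $(i,j)$ *far* if $|v_i-v_j|^2\ge2+2\delta$. This property does not depend on $x$.

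**Lemma 2.** *The sum $F=\sum_{(i,j)\ \rm far}e^{-a(z_i+z_j)}$ satisfies $\mathbb E\frac F{1+F}\le K_{\delta,a}/d$.*

*Proof.* Write $f_{ij}=e^{-a(z_i+z_j)}$. Then $d^{-2}\Delta f_{ij}=(a^2|v_i+v_j|^2-2a)f_{ij}$. For a far pair, the parallelogram identity gives

$$|v_i+v_j|^2\le2-2\delta+4(z_i+z_j)/d.$$

Hence, with $c=2a(1-a(1-\delta))>0$,

$$d^{-2}\Delta F\le-cF+\frac{4a}d\sum_{\rm far}f_{ij}\log(1/f_{ij}).$$

The function $F$ is smooth and periodic, so $0=\mathbb E\Delta\log(1+F)\le\mathbb E[\Delta F/(1+F)]$. Therefore

$$c\,\mathbb E\frac F{1+F}\le\frac{4a}d\,\mathbb E\frac{\sum_{\rm far}f_{ij}\log(1/f_{ij})}{1+F}.$$

Choose $\epsilon>0$ with $b=a(1-\epsilon)>1$. Apply Jensen's inequality with the probability weights $f_{ij}/(1+F)$ and $1/(1+F)$. The last fraction is then at most

$$\frac1\epsilon\log\Big(1+\sum_{\rm far}f_{ij}^{1-\epsilon}\Big)\le\frac2\epsilon\sum_j\log(1+e^{-bz_j}).$$

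By (9), its mean is at most $\frac2\epsilon\int_0^\infty\log(1+t^{-b})\,dt<\infty$. ∎

### A.3 A monotonicity inequality

Let $p\le1$ be regular and fix an integer $M\ge1$. Given $x$, keep each index $j$ independently with probability $p_j=p(z_j)$, and let $n$ be the number kept. Let $A_j$ be the conditional probability that fewer than $M$ indices other than $j$ are kept.

**Lemma 3.** *If $\chi\ge0$ is $C^1$ and $\chi+|\chi'|\le Kp$, then*

$$\mathbb E\sum_jA_j\,(\chi+\chi')(z_j)\le o(1)\qquad(d\to\infty).$$

*Proof.* Let $B_{ij}$ be the conditional probability that exactly $M-1$ indices other than $i,j$ are kept. Then $\partial A_j/\partial p_i=-B_{ij}$ for $i\ne j$. Counting kept indices and kept pairs gives

$$\sum_{j\ne i}B_{ij}p_j\le M\quad\text{for each }i,\qquad\sum_{i\ne j}B_{ij}p_ip_j\le M(M+1).\tag{10}$$

The periodic $C^1$ vector field $V=\sum_jA_j\chi(z_j)v_j$ has divergence of mean zero, and

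$$\frac1d\operatorname{div}V=\sum_jA_j\big(\chi(z_j)+\chi'(z_j)|v_j|^2\big)+\sum_{i\ne j}B_{ij}|p'(z_i)|\chi(z_j)\langle v_i,v_j\rangle.$$

By (9), $\mathbb E\sum_j|z_j|p_j\le K$. So replacing $|v_j|^2=1+2z_j/d$ by $1$ in the first sum costs $O(1/d)$.

For the second sum, every pair satisfies

$$-\langle v_i,v_j\rangle\le\delta+\mathbf 1_{\rm far}+(|z_i|+|z_j|)/d.$$

Use $|p'(z_i)|\chi(z_j)\le Kp_ip_j$, the bounds (10), and $p(z)\le Ke^{-az}$. The mean of the second sum is then at least

$$-K\big(\delta+\mathbb E\min(1,F)+1/d\big).$$

Apply Lemma 2, and then let $\delta\to0$. ∎

**Lemma 4.** *If $\Pi$ is Poisson with mean $\mu=\int p(z)e^zdz$, then $\mathbb E\min(n,M)\le\mathbb E\min(\Pi,M)+o(1)$.*

*Proof.* We thin and dilate, as in Rényi's Poisson limit theorem. Put $p_T(z)=e^{-T}p(z-T)$, and let $n_T$ be the corresponding count. This flow preserves $\mu$. Lemma 3, applied with $p_T$ in place of both $p$ and $\chi$, gives

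$$\frac d{dT}\mathbb E\min(n_T,M)=-\mathbb E\sum_jA_j\,(p_T+p_T')(z_j)\ge-o(1),$$

uniformly on bounded intervals of $T$.

Let $W=\sum_jp_T(z_j)$. By Le Cam's inequality, the conditional law of $n_T$ is within $\sum_jp_T(z_j)^2\le e^{-T}W$ of $\mathrm{Poi}(W)$ in total variation. The map $s\mapsto\mathbb E\min(\mathrm{Poi}(s),M)$ is increasing and concave, and $\mathbb EW\le\mu$ by (9). Thus

$$\mathbb E\min(n,M)\le\mathbb E\min(\Pi,M)+Me^{-T}\mu+o(1).$$

Let $d\to\infty$ and then $T\to\infty$. ∎

## Appendix B. The lower bound in Theorem 2

For a unit-rate Poisson process, the Mecke formula gives

$$\mathbb Ee^{-uS}=e^{-\psi},\qquad\mathbb E[Se^{-uS}]=\psi'e^{-\psi},\qquad\mathbb E[Qe^{-uS}]=|\psi''|e^{-\psi}.\tag{11}$$

Since $\mathcal E(w)=\sum_jw_j^2\int_0^\infty(e^{-uw_j}-e^{-u(S+\sigma^2)})\,du$, its Poisson expectation is the right side of (7).

**Reduction.** With $D=S+\sigma^2$,

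$$\partial\mathcal E/\partial w_j=(1-w_j/D)^2+(Q-w_j^2)/D^2\in[0,2].$$

So $\mathcal E$ is monotone and $2$-Lipschitz. By monotone convergence on the Poisson side, we may assume $g$ is bounded. By Section A.1, we may then take $w_j=w(z_j)$ with $w$ regular and $g=w\circ\log$. Since $\mathbb ES\to\int g$, it remains to bound $\mathbb E[Q/D]$ from above.

**Sharing of weight.** Fix $u>0$ and put $m(u)=|\psi''(u)|/\psi'(u)$. This is the mean of $w$ under the probability measure proportional to $we^{-uw}e^zdz$. It is bounded, and it is nonincreasing in $u$ because its derivative is minus a variance. Define

$$\varphi=(w-m(u))\,we^{-uw},\qquad\chi(z)=e^{-z}\int_{-\infty}^z\varphi(y)e^ydy.$$

We have $\int\varphi(y) e^ydy=0$, and $\varphi$ changes sign once, from positive to negative. Hence $\chi\ge0$. Also $\chi+\chi'=\varphi$. Writing $\chi=-e^{-z}\int_z^\infty\varphi(y) e^ydy$ for $z>0$ shows that $\chi+|\chi'|\le K\min(1,e^{-2z})$.

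Take $M=1$ and $p=1-e^{-uw}$, so that $A_j=e^{-u(S-w_j)}$. Lemmas 3 and 4 give, respectively,

$$\mathbb E[Qe^{-uS}]\le m(u)\,\mathbb E[Se^{-uS}]+o(1),\tag{12}$$

$$\Psi(u):=1-\mathbb Ee^{-uS}\le1-e^{-\psi(u)}+o(1).\tag{13}$$

**Integration.** Write $Q/D=\int_0^\infty Qe^{-uD}du$. Since $Q\le S^2$, the range $u>U$ contributes at most $Se^{-US}\le1/U$.

The function $k(u)=e^{-\sigma^2u}m(u)\mathbf 1_{u<U}$ is bounded, nonnegative and nonincreasing. By (12), dominated convergence and integration by parts,

$$\mathbb E\frac QD\le\int_0^\infty k\Psi'\,du+\frac1U+o(1)=\int_0^\infty\Psi\,d(-k)+\frac1U+o(1).$$

The measure $d(-k)$ is positive, so we may insert (13) and integrate by parts again:

$$\mathbb E\frac QD\le\int_0^U|\psi''(u)|e^{-\sigma^2u-\psi(u)}du+\frac1U+o(1).$$

As $U\to\infty$, the integral tends to the Poisson value of $\mathbb E[Q/D]$ by (11). This proves (7). ∎

## Appendix C. Random lattices

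### C.1 Poisson limit

Two frequencies that are not congruent modulo $N$ are aliases with probability at most $1/N$.

Let $p:(0,\infty)\to[0,1]$ be nonincreasing with bounded support. Keep each alias with probability $p(t_j)$, and let $n$ be the number kept. For $d\ge2$ and large $N$, distinct frequencies in the support are not congruent. Hence

$$\mathbb En\to\mu=\int p,\qquad\mathbb E\,n(n-1)\le\mu^2+o(1).$$

Let $\Pi\sim\mathrm{Poi}(\mu)$. The conditional mean of $\min(n,M)$ is $1$-Lipschitz in the retention probabilities, so Lemmas 1 and 4 give

$$\mathbb E(n-M)_+\ge\mathbb E(\Pi-M)_+-o(1)\qquad\text{for every }M\ge1.$$

But $\sum_{M\ge1}(n-M)_+=n(n-1)/2$, and the corresponding Poisson sum has mean $\mu^2/2$. So each of these inequalities is an asymptotic equality. For $M=1$ this says

$$\mathbb E\prod_j(1-p(t_j))\to e^{-\int p}.$$

Truncation extends this limit to all integrable nonincreasing $p$.

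Taking $p=1-\exp(-\sum_au_at^{-a})$ shows that $(Z_\beta,Z_\nu,Z_{\nu+\beta},Z_{2\nu})$ converges in law to its Poisson version. Likewise $(S,Q)$ converges in law for bounded $g$. In that case $0\le\mathcal E\le S$ and $\mathbb ES\to\int g$, so $\mathbb E\mathcal E$ converges too. This completes the proof of Theorem 2.

### C.2 Convergence of the loss

It suffices to show that the integrand of (4) is uniformly integrable. With $s_j=t_j^{-\nu}/Z_\nu$ and $H=H(Z_\nu)$, it equals $\sum_jt_j^{-\beta}b_j$, where

$$b_j=(1-Hs_j)^2+H^2\sum_{i\ne j}s_i^2\le2(1-H)^2+3H^2\sum_{i\ne j}s_i.$$

Since $Z_\nu\ge t_j^{-\nu}$, we have both

$$b_j\le K\qquad\text{and}\qquad b_j\le Kt_j+K\sum_{i\ne j}\min\big(1,(t_j/t_i)^\nu\big).$$

The terms with $t_j>1/\epsilon$ have total mean $O(\epsilon^\kappa)$. The terms with $\epsilon\le t_j\le1/\epsilon$ have a sum with bounded second moment, by Section C.1. The terms with $t_j<\epsilon$ have total mean at most

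$$\frac KN\sum_{t_l<\epsilon}t_l^{-\beta}\Big[t_l+\frac1N\sum_{l'}\min\big(1,(t_l/t_{l'})^\nu\big)+\sum_{0\ne m\in N\mathbb Z^d}(t_l/t_{l+m})^\nu\Big].$$

Fix $d\ge2$. The last sum is $o(t_l)$ as $N\to\infty$. Since $\#\{l:t_l\le t\}\le K_dNt$, the middle term is $O_d(t_l)$, and it tends to $\nu t/(\nu-1)$ when $t_l\to t>0$. The upper limit of the whole expression is therefore at most $K\int_0^\epsilon t^{-\kappa}dt$, with $K$ independent of $d$. This tends to zero with $\epsilon$, which proves uniform integrability.

### C.3 Optimal algorithm

Apply the Mecke formula and substitute $s=t^{-\nu}$, so that $t^{-\beta}dt$ becomes $\nu^{-1}s^{\theta-1}ds$. This gives

$$\mathbb E[Z_{\nu+\beta};Z\in dy]=\nu^{-1}\mathbb E(y-Z)_+^\theta\,dy,$$

$$\mathbb E[Z_\beta Z_{2\nu};Z\in dy]=\nu^{-1}\mathbb E\big[(y-Z)_+^{\theta+1}+Z_{2\nu}(y-Z)_+^{\theta-1}\big]dy.$$

For $g=t^{-\nu}$ we have $u|\psi''|=(1-1/\nu)\psi'$. Comparing Laplace transforms by means of (11) gives, for almost every $y$,

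$$\mathbb E\big[Z_{2\nu}(y-Z)_+^{\theta-1}\big]=\frac{\nu-1}\kappa\,\mathbb E\big[Z(y-Z)_+^\theta\big].$$

So the coefficients of $-2H(y)$ and $H(y)^2$ in (4) have densities

$$\rho^{(1)}(y)=\frac{\mathbb E(y-Z)_+^\theta}{\nu y},\qquad\rho^{(2)}(y)=\frac{\mathbb E\big[(y-Z)_+^\theta\big(y-\frac{\kappa+1-\nu}\kappa Z\big)\big]}{\nu y^2}.$$

Completing the square at each $y$ gives $H^*=\rho^{(1)}/\rho^{(2)}$, and hence (5) and (6).

The function $H^*$ is continuous and lies between $1$ and $\kappa/(\nu-1)$. Since $\mathbb E[Z;Z\le y]=O(y^{1-1/\nu})$, we have $|1-H^*(y)|=O(y^{-1/\nu})$. Thus $H^*$ belongs to the stated class, and Theorem 1 is proved. ∎

## Appendix D. Proof of Theorem 3

**The limit.** Apply Theorem 2 with $g=t^{-\beta}$ and $\sigma=0$; this is the spectrum (3) multiplied by $N^\kappa$. Here $\psi=\Gamma(\kappa/\beta)u^{1/\beta}$, and the right side of (7) equals

$$\frac\kappa\beta\,\Gamma(\kappa/\beta)^\beta\int_0^\infty y^{-\beta}(1-e^{-y})\,dy.$$

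This is $C_P$ for $\kappa<1$ and is infinite for $\kappa\ge1$. Theorem 1 with $\nu=\beta$ and $H=1$ gives the matching upper bound.

**Reduction to the Voronoi cell.** Let $\kappa>1$ and fix $d$. Let $\mathcal V$ be the Voronoi cell of $\mathcal L$. Since $\mathcal E(w)\ge S-\max_jw_j$, monotonicity and Lemma 1 give, for every $\epsilon>0$,

$$C_d\ge\inf_{\mathcal L}\ \omega_d^{-1}\int_{\mathcal V^c}\max(|x|,\epsilon)^{-\beta d}dx.$$

If $\mathcal V$ does not contain the ball $B_\epsilon$, its complement contains a half-space at distance at most $\epsilon$ from the origin. The integral is then at least $c_d\epsilon^{-\kappa d}$, which exceeds the desired bound for small $\epsilon$. Otherwise the truncation has no effect. So it suffices to bound $\int_{\mathcal V^c}|x|^{-\beta d}dx$ from below.

**Short vectors cut off half of the directions.** This step is the classical argument of Blichfeldt and Rankin. Put $R^d=2(d+1)$ and

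$$\mathcal S=\{c\in\tfrac12\mathcal L:0<|c|^2\le R^2/2\},\qquad P=\{x:\langle x,c\rangle<|c|^2\text{ for all }c\in\mathcal S\}.$$

The set $P$ contains the interior of $\mathcal V$.

Two points of $P$ cannot differ by $2c$ with $c\in\mathcal S$, as one sees by adding the inequalities for $c$ and $-c$. So distinct points of $P\cap B_R$ that are congruent modulo $\mathcal L$ are more than $\sqrt2R$ apart, and have negative inner product. At most $d+1$ vectors can have pairwise negative inner products. Hence

$$\operatorname{vol}(P\cap B_R)\le(d+1)\omega_d=\tfrac12\operatorname{vol}B_R.$$

At least half of the rays from the origin therefore leave $P$ within distance $R$. With $R_1=(1+1/d)R$ and $\Omega=B_{R_1}\cap\big((1+1/d)P\setminus P\big)$, we obtain

$$\int_\Omega|x|^{-d}dx\ge\tfrac12d\,\omega_d\log(1+1/d)\ge\omega_d/4.\tag{14}$$

**Contraction.** For $x\in\Omega$, let $c=c(x)\in\mathcal S$ maximize $\langle x,c\rangle-|c|^2$. Then

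$$|c|^2\le\langle x,c\rangle\le\min(|x|^2,R_1^2/2).$$

Put $s=\kappa^{-1/2}$ and $Tx=sx+(1-s)c(x)$. Maximality gives $\langle x-x',c(x)-c(x')\rangle\ge0$, so $T$ is injective. It is piecewise a homothety with Jacobian $s^d$. Since $\langle Tx,c\rangle\ge|c|^2$, it maps $\Omega$ into $P^c$.

Write $|x|^2=yR_1^2$ with $y\le1$. From $|Tx|^2\le s^2|x|^2+(1-s^2)\langle x,c\rangle$ we get

$$\frac{s^2|x|^2}{|Tx|^{2\beta}}\ge R_1^{-2\kappa}\,\frac{s^2y}{\big(s^2y+(1-s^2)\min(y,\frac12)\big)^\beta}.$$

The last fraction is nonincreasing in $y$. This is clear for $y\le\frac12$, and for $y\ge\frac12$ it amounts to $(1-s^2)/2\le y$. Its value at $y=1$ is $b_\kappa$. By (14),

$$\int_{P^c}|x|^{-\beta d}dx\ge\int_\Omega s^d|Tx|^{-\beta d}dx\ge\frac{\omega_d}4R_1^{-\kappa d}\,b_\kappa^{d/2}.$$

Since $R_1^d\le2e(d+1)$, this proves (8). Finally, $b_\kappa>1$ by strict convexity of $x\log x$. ∎

## Appendix E. Proof of Theorem 4

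For a centered Gaussian field with covariance $\Sigma$, let $R_n(\Sigma)$ be the mean integrated squared error of the best linear predictor from $n$ independent uniform inputs. As an infimum of positive linear functionals of $\Sigma$, it is monotone and concave.

By translation invariance, the interpolation loss depends on the target only through the $|c_l|^2$. So $2L^{\rm iid}=R_N(\Sigma_0)$, where $\Sigma_\tau$ denotes the stationary covariance with spectrum $\gamma_l(\tau)=(|c_l|^{-2}+\tau)^{-1}$.

**A bound in every dimension.** The following recursion appears as an approximation in Sollich and Halees (2002). Concavity makes it an upper bound.

Put $E(\tau)=\sum_l\gamma_l(\tau)$. Condition $\Sigma_\tau$ on one observation and average over its location. The result is stationary, with spectrum

$$\gamma_l-\gamma_l^2/E\le\gamma_l(\tau+1/E).$$

By concavity, monotonicity and induction,

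$$R_{n+m}(\Sigma_0)\le R_m(\Sigma_{\tau_n}),\qquad\tau_0=0,\quad\tau_{n+1}=\tau_n+1/E(\tau_n).\tag{15}$$

We have $E(\tau)\sim b\,\tau^{1/\beta-1}$, where $b=\int_0^\infty(1+t^\beta)^{-1}dt=C_W^{1/\beta}$. Hence $\tau_{n+1}^{1/\beta}-\tau_n^{1/\beta}\to1/(\beta b)$, and $\tau_n\sim(n/(\beta b))^\beta$. Taking $m=0$ gives

$$R_N(\Sigma_0)\le E(\tau_N)\sim\beta^\kappa C_WN^{-\kappa}.$$

**Bounded spectra.** We use the moment method, as Nordio et al. (2008) did for frequencies in a cube. Take the spectrum $g(t_l)/N$, with $g=\min(t^{-\beta},B)\mathbf 1_{t\le A}$ and $A>1$. On the frequencies with $t_l\le A$, define

$$\mathbf D=\operatorname{diag}g(t_l),\qquad\mathbf T_{ll'}=\frac1N\sum_{i=1}^Ne_{l'-l}(x_i),\qquad\mathbf S=\mathbf D^{1/2}\mathbf T\mathbf D^{1/2}.$$

With noise variance $\sigma^2>0$, the Bayes error is $N^{-1}\operatorname{tr}[\mathbf D\,\sigma^2(\sigma^2+\mathbf S)^{-1}]$.

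Expand $N^{-1}\mathbb E\operatorname{tr}(\mathbf D^a\mathbf S^k)$, for $a\in\{0,1\}$, according to the partition $\pi$ that records which of the $k$ sample indices coincide. Merge the vertices of a directed $k$-cycle according to $\pi$. A term survives the expectation exactly when the frequencies on the edges form a flow on this graph.

Fix a spanning tree. The $k-|\pi|+1$ remaining edges carry free frequencies, and each tree edge carries a signed sum of at least one of them. As $N\to\infty$, the contribution of $\pi$ becomes an integral over the free frequencies. There are two cases.

- Some tree edge carries a sum of at least two free frequencies. The contribution then vanishes as $d\to\infty$, because a signed sum of $j\ge2$ independent uniform points of the unit ball has norm tending to $\sqrt j>1$.
- The fundamental cycles are edge-disjoint, which means that $\pi$ is noncrossing. Each cycle of length $j$ contributes $\int g^j$, with an extra factor $g^a$ inside the integral for the cycle containing the first edge.

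These are the limiting moments obtained when $\mathbf T$ is a white Wishart matrix (Nica and Speicher, 2006), and they determine compactly supported measures. The Marchenko–Pastur formula and its weighted version (Ledoit and Péché, 2011) therefore give

$$\frac1N\mathbb E\operatorname{tr}\big[\mathbf D^a\sigma^2(\sigma^2+\mathbf S)^{-1}\big]\to\int_0^A\frac{g^a\,dt}{1+rg},\qquad1=\sigma^2r+\int_0^A\frac{rg\,dt}{1+rg},\tag{16}$$

where $r$ is the unique positive solution. For $a=1$ the limit equals $1/r-\sigma^2$. For $g=t^{-\beta}$ and $\sigma=0$, the equation gives $1/r=C_W$.

**Lower bound.** By monotonicity, we may replace $t^{-\beta}$ by the truncated $g$. The noiseless error is $N^{-1}\operatorname{tr}(\mathbf D\mathbf P)$, where $\mathbf P$ projects onto $\ker\mathbf S$.

The matrix $\sigma^2(\sigma^2+\mathbf S)^{-1}-\mathbf P$ is positive semidefinite. Since $\operatorname{rank}\mathbf S\le N$, formula (16) with $a=0$ bounds its mean trace by $N(\sigma^2r+o(1))$. So the noiseless error is at least

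$$1/r-\sigma^2-B\sigma^2r-o(1).$$

As $\sigma\to0$, $r$ stays bounded because $A>1$. Then letting $A,B\to\infty$ gives the lower bound $C_W$.

**Upper bound.** Spend $\lfloor\epsilon N\rfloor$ inputs in (15), and let $N'$ inputs remain. The resulting spectrum is at most $N'^{-\beta}\min(t_l^{-\beta},B)$, where ranks are now normalized by $N'$ and $B=B(\epsilon)$ does not depend on $d$.

Factor out $N'^{-\kappa}$, and apply the predictor that is optimal for the truncated $g$ with noise variance $\sigma^2$. Its error on frequencies of rank at most $A$ is at most $1/r-\sigma^2+o(1)$, by (16). It maps data $\mathbf y$ to a function of squared norm at most $B|\mathbf y|^2/(4\sigma^2N')$. So the independent frequencies of rank above $A$ add at most

$$\Big(1+\frac B{4\sigma^2}\Big)\frac{A^{-\kappa}}\kappa+o(1).$$

Let $A\to\infty$ and then $\sigma\to0$. Since $g\le t^{-\beta}$, the limiting value of $1/r$ is at most $C_W$. The upper limit of $2N^\kappa L^{\rm iid}$ is therefore at most $(1-\epsilon)^{-\kappa}C_W$. Letting $\epsilon\to0$ completes the proof. ∎
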